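# Beyond the Cycle: A Reach Gap for Ratio Filters on Every Directed Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

Ratio filters are graph filters built from the spectral conjugate of a directed Laplacian $L$. Their advantage in reach over polynomial filters has so far been proved on one graph, the directed cycle. We prove a gap on every weighted directed graph with a non-real eigenvalue, without assuming normality, diagonalizability or connectivity. The gap is governed by the spectral radius $R$ of the quotient operator, the number already used to rescale a ratio layer. A polynomial filter that reproduces the degree-one ratio filter must have degree $\Omega(\max\{\operatorname{diam},\sqrt R\})$. On normal graphs, even a constant-accuracy approximation requires degree $\Omega(\sqrt R)$, and on other graphs this bound is divided by the square root of the gain of the layer. The main tool is a Markov-type inequality for directed Laplacians. The exponent $1/2$ is optimal: we construct graphs on which every ratio filter is a polynomial filter of degree $R^{1/2+o(1)}$. We also bound the reach in hops on vertex-transitive graphs, and we extend the Bernoulli sensitivity profile of the cycle to periodic rings that may be non-normal or defective.

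## 1 Introduction

A polynomial graph filter of degree $K$ costs $K$ rounds of local aggregation, so its degree limits how far information travels. Chan, Cionca, Škultéty and Van De Ville (2026a) proposed to take polynomials in a different operator, the quotient of the asymmetric and dissipative parts of the Laplacian. Chan, Petruso and Van De Ville (2026b) defined these ratio filters for defective Laplacians and built the TwinS-GCN architecture on them.

The main guarantee for this architecture is a reach gap (Chan et al., 2026b, Theorem 5). On the directed cycle $\mathcal C_N$, the impulse response of a ratio filter is approximately a combination of Bernoulli polynomials and extends around the whole graph, while that of a degree-$K$ polynomial filter stops after $K$ hops. The proof uses the fact that both parts of the cycle Laplacian are finite-difference stencils. For other graphs, the advantage is asserted and supported by experiments.

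A general theorem faces two difficulties. First, it needs a measure of directedness, since the quotient operator vanishes when $L$ is diagonalizable with real spectrum. Second, the competing polynomial may be tailored to the graph, with arbitrarily large coefficients. Classical inequalities for polynomials bounded on an interval or a disc then do not apply. We measure directedness by the spectral radius of the quotient operator, and we control the polynomial through the positivity of $e^{-tL}$.

**Contributions.** (1) We prove a Markov-type inequality for polynomials of an arbitrary directed Laplacian. (2) We deduce a gap between ratio and polynomial filters on every graph with a non-real eigenvalue, and determine within a factor of seven the degree needed to reproduce the quotient operator. (3) We show that the dependence on $R$ is optimal up to logarithmic factors. (4) We prove reach bounds in hops for vertex-transitive graphs and periodic rings, recovering the profile of the cycle as a special case.

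## 2 Ratio and Polynomial Filters on Directed Graphs

### 2.1 The quotient operator

Let $G$ have $N$ nodes and weight matrix $W\ge0$. Put $D=\operatorname{diag}(W\mathbf 1)$, $L=D-W$ and $\Delta=\max_uD[u,u]$, and write $j$ for the imaginary unit. The matrices $e^{-tL}$, $t\ge0$, are stochastic, so the eigenvalue $0$ is semisimple. Gershgorin's theorem gives
$$|\lambda|^2\le2\Delta\,\Re\lambda\qquad(\lambda\in\sigma(L)).\tag{1}$$

The spectral conjugate $L^\sharp$ (Nevanlinna, 2018) is obtained by replacing each Jordan block of $L$ with eigenvalue $\lambda$ by $\bar\lambda I$. Following Chan et al. (2026b), set
$$L^\circ=\tfrac12(L+L^\sharp),\qquad L^\uparrow=\tfrac12(L-L^\sharp),\qquad Q=L^\uparrow(L^\circ)^D,$$
where $(\cdot)^D$ is the Drazin inverse. The *quotient operator* $Q$ vanishes on $\ker L$. On a Jordan block $J_\lambda$ with $\lambda\neq0$, it acts as
$$(J_\lambda-\bar\lambda I)(J_\lambda+\bar\lambda I)^{-1}.\tag{2}$$
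Its frequency response there is $\mu(\lambda)=j\,\Im\lambda/\Re\lambda$.

A *ratio filter* is a polynomial in $Q$, and a *polynomial filter* is a polynomial in $L$. Coefficients may be complex. Both are matrices $h(L)$ induced by a kernel $h$ that is smooth near $\sigma(L)$. Any such matrix multiplies an eigenvector of $L$ with eigenvalue $\lambda$ by $h(\lambda)$. By Hermite interpolation, it equals a polynomial in $L$ of degree less than $m$, the degree of the minimal polynomial of $L$.

### 2.2 Measuring the gap

Assume that $L$ has a non-real eigenvalue. Define
$$R=\max_{\lambda\in\sigma(L)\setminus\{0\}}\frac{|\Im\lambda|}{\Re\lambda},\qquad Z=Q/R,\qquad K_\star=\min\{\deg p:\ p(L)=Q\},$$
and let $\lambda_\star$ attain the maximum. Up to a numerical safeguard in the rescaling, $Z$ is the operator applied by a degree-one ratio layer of TwinS-GCN. On $\mathcal C_N$ one has $R=\cot(\pi/N)$. We write $\operatorname{diam}G$ for the largest finite directed distance in $G$.

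The *gain* $\|A\|$ of a filter denotes either of two norms:

- the maximum absolute row sum $\|A\|_\infty$, on any graph;
- the spectral norm $\|A\|_2$, on any balanced graph ($\mathbf 1^TL=0$), which includes every graph with normal $L$.

Statements involving $\|\cdot\|$ hold for both choices. In both cases $\|e^{-tL}\|=1$.

## 3 Theoretical Analysis

### 3.1 A gap on every directed graph

The filter $Z$ responds with $0$ at the DC mode and with $\pm j$ at $\lambda_\star$. A polynomial of low degree can separate these two frequencies only by having a large gain. Throughout, $C=5\cdot10^4$. All proofs are in Appendix A.

**Proposition 1 (Markov-type inequality).** *For every directed Laplacian with $R>0$ and every polynomial $p$ of degree at most $K$,*
$$|p(\lambda_\star)-p(0)|\le\frac{CK^2}{R}\,\|p(L)\|.\tag{3}$$

The proof builds approximate harmonics of the eigenvector of $\lambda_\star$. The gain of $p(L)$ therefore controls a windowed version of $p$ along the imaginary axis, even where $L$ has no eigenvalue nearby.

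**Theorem 1 (Reach gap on every directed graph).** *Let $G$ be a weighted directed graph with $R>0$.*

*(i) (Exact representation) We have $m/7\le K_\star\le m-1$, and*
$$K_\star\ge\tfrac17\max\bigl\{\operatorname{diam}G,\ \sqrt{R/C}\bigr\}.\tag{4}$$

*(ii) (Approximation) For every kernel $h$, in particular every ratio kernel, and every polynomial $p$ of degree at most $K$,*
$$\|h(L)-p(L)\|\ge\frac14\Bigl(|h(\lambda_\star)-h(0)|-\frac{CK^2}{R}\|h(L)\|\Bigr).\tag{5}$$
*Hence $\|Z-p(L)\|\ge1/8$ whenever $K^2\le R/(2C\|Z\|)$. If $L$ is normal, then $\|Z\|_2=1$.*

*(iii) (Optimality) There are strongly connected graphs with $R\to\infty$ on which every filter $h(L)$ is a polynomial filter of degree $O(\sqrt R\log^{28}R)$. Whatever the constant $C$, the power of $R$ in (4) cannot be raised and the power of $K$ in (5) cannot be lowered.*

On the cycle, (4) gives a gap linear in $N$, the order found by Chan et al. (2026b). Part (i) shows that a gap linear in the diameter holds whenever the spectrum is not real. Part (iii) shows that the cycle is not the worst case in terms of $R$: its degree $K_\star$ is of order $R$, whereas the smallest possible order is $R^{1/2+o(1)}$.

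### 3.2 Reach in hops

The value of $R$ alone cannot control hop distances. Adding all missing edges to a cycle with tiny weights changes $R$ arbitrarily little and makes the diameter one. With some structure, however, the gap is visible in the impulse response. As in Chan et al. (2026b), the reach from a source $u$ is the relative sensitivity
$$S_h(v)=\frac{|h(L)[v,u]|}{\max_{v'}|h(L)[v',u]|}.$$

**Periodic rings.** Fix finitely many nonnegative $q\times q$ matrices $W_s$, $s\in\mathbb Z$. For large $n$, the ring $G_n$ has nodes $\mathbb Z_n\times\{1,\dots,q\}$ and weights $W[(x,a),(x-s,b)]=W_s[a,b]$. Its symbol is
$$L(\theta)=\operatorname{diag}\Bigl(\sum_sW_s\mathbf 1\Bigr)-\sum_sW_se^{-js\theta}.$$
We call the ring *admissible* if:

- (a) $\sum_sW_s$ is irreducible, and $L(\theta)$ is invertible for $0<|\theta|\le\pi$;
- (b) the drift $\upsilon=\boldsymbol\pi^T\sum_ssW_s\mathbf 1$ is nonzero, where $\boldsymbol\pi$ is the probability vector with $\boldsymbol\pi^TL(0)=0$;
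- (c) no $L(\theta)$ has an eigenvalue of algebraic multiplicity greater than two.

Condition (c) is automatic for $q\le2$. The eigenvalue of $L(\theta)$ near zero has the form $j\upsilon\theta+\varsigma\theta^2+O(\theta^3)$ with $\varsigma>0$, and we put $\beta=\upsilon/(2\varsigma)$.

**Theorem 2 (Reach of ratio filters beyond the cycle).**

*(i) (Vertex-transitive graphs) Suppose that $R>0$ and that the weight-preserving automorphisms of $G$ act transitively. Let $w_{\min}$ be the smallest positive weight, and $d(u,v)$ the hop distance with orientations ignored. For every source $u$ and every $K\ge0$,*
$$\sum_{v:\,d(u,v)>K}|Z[v,u]|\ \ge\ 1-2\sqrt{\Delta/w_{\min}}\;\|Z\|_\infty\frac KR.\tag{6}$$

*(ii) (Periodic rings) Fix an admissible ring and $k\ge1$, and let $B_k$ be the Bernoulli polynomial of degree $k$. Uniformly in $0\le d<n$,*
$$Q^k[(d,a),(0,b)]=\boldsymbol\pi[b]\,\frac{(-1)^{k-1}(2\beta)^k}{k!}\,n^{k-1}\bigl(B_k(d/n)+e_k\bigr),\tag{7}$$
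*where $e_1=O\bigl(1/(1+\min\{d,n-d\})\bigr)$ and $e_k=O(n^{-1}\log n)$ for $k\ge2$. Consequently, for a fixed ratio filter of degree $K\ge2$ and source $(0,b)$,*
$$S_h(d,a)=\frac{|B_K(d/n)|}{\max_{[0,1]}|B_K|}+O\Bigl(\frac{\log n}{n}\Bigr).$$

The sum in (6) is zero for every $K$-hop filter, including filters that use both $L$ and $L^T$. The directed cycle is the ring with $q=1$ and $W_1=1$. There $\beta=1$, and (7) has the leading term obtained by Chan et al. (2026b).

## 4 Related Works

**Reach of graph filters.** The closest result is the theorem of Chan et al. (2026b) for the cycle. For undirected graphs, Geisler et al. (2024) show that polynomial filters approximate discontinuous responses slowly on adversarial graph sequences, and Guerranti et al. (2025) use the classical Markov inequality to explain their limited selectivity. Bianchi (2026) measures the share of influence carried beyond a given distance, as (6) does. Theorem 1 differs in applying to each fixed directed graph, with $p$ chosen after the graph.

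**Conjugates as functions of a matrix.** Nevanlinna (2018) expresses $L^\sharp$ as a polynomial of degree less than $m$. Liesen (2007) used the theorem of Khavinson and Neumann (2006) to bound the degree of a rational function representing an adjoint of a diagonalizable matrix. Our inequality $K_\star\ge m/7$ adapts his idea to the quotient operator and to Jordan blocks.

**Oscillations of Markov chains.** For the generator $-L$, the number $R$ measures the coherence of its sharpest oscillation. The bound $R\le\cot(\pi/N)$ goes back to Dmitriev and Dynkin (1946), and Baumann and Linnhoff-Popien (2026) give a joint bound for several modes. These results count states. Ours gives $R\le Cm^2$ in terms of the minimal polynomial, with the optimal power of $m$. A similar contrast between linear and quadratic growth separates phase-type from matrix-exponential distributions (Aldous and Shepp, 1987; Battagliola and Peralta, 2026). There the order refers to one scalar density, whereas our construction must control a whole generator. Adding states to shape the spectrum of a nonnegative matrix is in the spirit of Boyle and Handelman (1991).

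## 5 Conclusion

Ratio filters are separated from low-degree polynomial filters on every directed graph with a non-real eigenvalue. The degree needed to reproduce the quotient operator grows at least linearly with the diameter and at least as $\sqrt R$, and the latter exponent is optimal. The Bernoulli profile of the cycle persists on all admissible rings.

**Outlooks and limitations.** We did not optimize $C$ or the logarithmic factor, so the bounds in $R$ are asymptotic and say little about small benchmarks. The approximation bounds weaken when $\|Z\|$ is large. The optimality of (5) is proved for the class of all kernels, not for the particular filter $Z$. We leave open whether approximating $Z$ requires degree of order $R$ on every normal graph.

## A Proofs of Theorems and Propositions

### A.1 Proof of Proposition 1 (Markov-type inequality)

Assume $K\ge1$ and $p\neq0$. After rescaling $L$ and the argument of $p$, and conjugating the coefficients of $p$ if necessary, we have $\lambda_\star=\varepsilon-j$ with $\varepsilon=1/R$.

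The first lemma is a quantitative form of the Perron–Frobenius argument that powers of a peripheral eigenvector are again eigenvectors.

**Lemma 3 (Approximate harmonics).** *For each integer $n\ne0$ there is a linear functional $\ell$ on matrices such that $|\ell(A)|\le\|A\|$ and*
$$|\ell(e^{-tL})-e^{jnt}|\le|n|\sqrt{2\varepsilon t}\qquad(t\ge0).$$

*Proof.* The map $\chi(re^{j\alpha})=re^{jn\alpha}$ is $|n|$-Lipschitz, because
$$|re^{jn\alpha}-r'e^{jn\alpha'}|^2=(r-r')^2+4rr'\sin^2\tfrac{n(\alpha-\alpha')}2$$
and $|\sin nx|\le|n||\sin x|$. Let $Lf=\lambda_\star f$, $g=\chi\circ f$ and $P_t=e^{-tL}$. Then $P_tf=e^{-\varepsilon t}e^{jt}f$ and $\chi(e^{jt}f[u])=e^{jnt}g[u]$. Jensen's inequality gives
$$\begin{aligned}|(P_tg-e^{jnt}g)[u]|^2&\le n^2\sum_vP_t[u,v]\,\bigl|f[v]-e^{jt}f[u]\bigr|^2\\&=n^2\Bigl((P_t|f|^2)[u]+(1-2e^{-\varepsilon t})|f[u]|^2\Bigr).\end{aligned}$$

For $\|\cdot\|_\infty$, choose $u$ and normalize $f$ so that $f[u]=1=\|f\|_\infty$. The right side is at most $2n^2\varepsilon t$, and we take $\ell(A)=(Ag)[u]$.

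For $\|\cdot\|_2$, normalize $\|f\|_2=1$ and sum over $u$. Since $P_t$ is doubly stochastic, the sum is at most $2n^2\varepsilon t$, and we take $\ell(A)=g^HAg$. ∎

Put $T=(48K)^2\varepsilon$. Since $20\cdot48^2\le C$, it suffices to prove $|p(\lambda_\star)-p(0)|\le20T\|p(L)\|$. Both values of $p$ are eigenvalues of $p(L)$, so this is immediate for $T>1/10$. Assume $T\le1/10$.

**Windowing the polynomial.** Let $a=T/(2K)$ and
$$w(z)=\Bigl(\frac{1-e^{-az}}{az}\Bigr)^{2K},\qquad F=pw,\qquad M=\sup_{y\in\mathbb R}|F(jy)|.$$
The function $w$ is the Laplace transform of a probability density on $[0,T]$, namely a B-spline of degree $2K-1$. As $\deg p\le2K-1$, the function $F$ is the Laplace transform of a bounded function on $[0,T]$.

Put $Y=4K/T$ and $A=\max_{|y|\le Y}|p(jy)|$. Since $|w(jy)|=|\sin(y/Y)/(y/Y)|^{2K}$, we have
$$M\ge A(\sin1)^{2K}>A(2/3)^K.$$
For $|y|\ge3Y$, Chebyshev's growth bound $|p(jy)|\le A(2|y|/Y)^K$ gives
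$$|F(jy)|\le A(2Y/|y|)^K\le A(2/3)^K.$$
Hence $M=|F(jy_0)|$ for some $|y_0|\le3Y=12K/T$.

**Bounding $M$ by the gain.** Let $b(z)=T^{-1}\int_0^Te^{-t(z-jy_0)}dt$, so that $b(jy_0)=1$. Write
$$F(z)b(z)=\int_0^{2T}\varphi(t)e^{-tz}\,dt.$$
Plancherel's theorem gives $\|\varphi\|_{L^2}\le MT^{-1/2}$. Since $\|e^{-tL}\|=1$, both $w(L)$ and $b(L)$ have norm at most one. Thus
$$\Bigl\|\int_0^{2T}\varphi(t)e^{-tL}dt\Bigr\|=\|p(L)w(L)b(L)\|\le\|p(L)\|.$$

Choose an integer $n\ne0$ with $|n+y_0|\le1$ and $|n|\le\max\{1,|y_0|\}\le12K/T$. By Lemma 3,
$$|\ell(e^{-tL})-e^{-jy_0t}|\le t+|n|\sqrt{2\varepsilon t}.$$
The Cauchy–Schwarz inequality now yields
$$\begin{aligned}M=\Bigl|\int_0^{2T}\varphi(t)e^{-jy_0t}dt\Bigr|&\le\|p(L)\|+M\bigl(\sqrt{8/3}\,T+2|n|\sqrt{\varepsilon T}\bigr)\\&\le\|p(L)\|+M\bigl(\tfrac16+\tfrac12\bigr).\end{aligned}$$
Therefore $M\le3\|p(L)\|$.

**Removing the window.** Bernstein's inequality for entire functions of exponential type gives $|F'|\le TM$ on the imaginary axis. Since $F'$ is bounded on the right half-plane, the Phragmén–Lindelöf principle extends this bound to the half-plane. Moreover, $F(0)=p(0)$, $|1-w(\lambda_\star)|\le T|\lambda_\star|$ and $|\lambda_\star|\le2$. Consequently,
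$$|p(\lambda_\star)-p(0)|\le|F(\lambda_\star)-F(0)|+|p(\lambda_\star)|\,|1-w(\lambda_\star)|\le8T\|p(L)\|.\qquad∎$$

### A.2 Proof of Theorem 1(i) and (ii) (Reach gap)

**Exact representation.** We use the following theorem of Khavinson and Neumann (2006); see also Luce et al. (2014). If $r$ is a rational function of degree $s\ge2$, then $r(z)=\bar z$ has at most $5s-5$ solutions in $\mathbb C$. Here the degree is the larger of the degrees of a coprime numerator and denominator.

Suppose that $p(L)=Q$ and $\deg p=K$. Then $p(0)=0$, and $K\ge1$ since $Q\ne0$. Set
$$r(z)=\frac{z(1-p(z))}{1+p(z)},\qquad\text{so that}\qquad r'(z)=\frac{1-p(z)^2-2zp'(z)}{(1+p(z))^2}.$$
The numerator and denominator of $r$ are coprime, so $r$ has degree $K+1$. No eigenvalue of $L$ is a pole, because $p$ is purely imaginary on $\sigma(L)$. By (2), $r(J_\lambda)=\bar\lambda I$ on every Jordan block with $\lambda\neq0$, and also $r(0)=0$.

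Every eigenvalue therefore solves $r(z)=\bar z$, so there are at most $5K$ distinct eigenvalues. If the largest Jordan block at $\lambda$ has size $s_\lambda$, then $r'$ vanishes at $\lambda$ to order at least $s_\lambda-1$. The displayed numerator of $r'$ has degree $2K$, so $\sum_\lambda(s_\lambda-1)\le2K$. This gives $m=\sum_\lambda s_\lambda\le7K$. The upper bound $K_\star\le m-1$ was noted in Section 2.1.

It remains to bound $m$ from below. The matrix $A=\Delta I-L$ is nonnegative. A shortest directed path of length $d$ gives an entry that is positive in $A^d$ and zero in all lower powers. Hence $m>\operatorname{diam}G$.

Next, the spectral projector $E_0=\lim_{t\to\infty}e^{-tL}$ has norm one. It equals $p_0(L)$ for a polynomial of degree less than $m$ with $p_0(0)=1$ and $p_0(\lambda_\star)=0$. Proposition 1 gives $R\le Cm^2$, which proves (4).

**Approximation.** Let $\eta=\|h(L)-p(L)\|$. Testing on eigenvectors shows that $|h-p|\le\eta$ at $0$ and at $\lambda_\star$. Combining (3) with the trivial bound $2\|p(L)\|$, we obtain
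$$|h(\lambda_\star)-h(0)|\le2\eta+\min\Bigl\{2,\frac{CK^2}R\Bigr\}\bigl(\|h(L)\|+\eta\bigr)\le4\eta+\frac{CK^2}R\|h(L)\|.$$
This is (5). For $h(L)=Z$, the left side equals one. If $L$ is normal, then $Z$ is normal with spectral radius one. ∎

### A.3 Proof of Theorem 1(iii) (Optimality)

We attach long directed paths to a cycle, so that its high-frequency eigenvalues lie in large Jordan blocks. A tiny perturbation then moves all these eigenvalues onto a small set. Implied constants in this section are absolute.

**Lemma 4 (Rounding a Jordan block).** *Let $J\ge1$ be an integer, $k=2J^3$ and $\rho=1/(32Jk)$. There is a set $\Lambda\subset\mathbb C$ of at most $4J^3+1$ points with the following property. If $|a|\le\rho$ and $S$ is the nilpotent shift of size $k'\in\{k,k+1\}$, then there is a matrix $E$ with entries $O(2^{-J})$ such that $\sigma(aI-S+E)\subset\Lambda$.*

*Proof.* Put $r_i=i/(8J)$. For $1\le i,s\le J$ and $u\in\{\pm1,\pm j\}$, consider the regular polygon formed by the roots of $z^i=u2^{-s}r_i^i$. Its power sum of order $t$ is $i(u2^{-s})^{t/i}r_i^t$ if $i$ divides $t$, and zero otherwise. Let $\Lambda$ consist of these polygons and $0$.

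We choose a multiset of points of $\Lambda$ in stages $i=1,\dots,J$. At stage $i$ we add, for each $s$, at most one $i$-gon with $u=\pm1$ and at most one with $u=\pm j$.

Let $e_i$ be $k'a^i$ minus the $i$-th power sum of the points chosen before stage $i$. Only stages $d$ that properly divide $i$ contribute to this sum, and for them $r_d\le r_i/2$. Since $k'|a|\le r_1/2$,
$$|e_i|\le\tfrac12r_i^i+\sum_{d\le i/2}2d\sum_{s\ge1}4^{-s}\,2^{-i}r_i^i\le\bigl(\tfrac12+\tfrac16i^22^{-i}\bigr)r_i^i<i\,r_i^i.$$
Select the $i$-gons according to the signs and the first $J$ binary digits of the real and imaginary parts of $e_i/(ir_i^i)$. Later stages do not change the $i$-th power sum.

At most $J^2(J+1)\le k$ points are used. Add zeros to reach exactly $k'$ points. Their power sums $\Sigma_i$ satisfy
$$|k'a^i-\Sigma_i|\le2^{1-J}\,i\,8^{-i}\quad(i\le J),\qquad|k'a^i-\Sigma_i|\le2k'8^{-i}\quad(i>J).$$

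Let $g$ be the monic polynomial with these roots. On the circle $|z-a|=1$ we have $|z|\ge1/2$, and so
$$\log\frac{g(z)}{(z-a)^{k'}}=\sum_{i\ge1}\frac{k'a^i-\Sigma_i}{iz^i}=O(2^{-J}+k4^{-J})=O(2^{-J}).$$
By Cauchy's estimate, all coefficients of $g(a+z)-z^{k'}$ are $O(2^{-J})$. Place them, with the signs of the companion form, in the last row of $E$. Then $-S+E$ has characteristic polynomial $g(a+z)$, as required. ∎

**Parameters.** Let $\nu$ be a large integer and set
$$n=4^\nu,\qquad\omega=e^{2\pi j/n},\qquad\gamma=n^{-2},\qquad J=\nu^2,$$
with $k,\rho,\Lambda$ as in Lemma 4. For $0\le b<\nu$, put $M_b=2^b\sqrt n$ and $\delta_b=(M_b/n)^2$. Note that $M_{\nu-1}=n/2$.

Let $\phi_b$ be the Fejér–Korovkin probability distribution on $\mathbb Z_n$,
$$\phi_b(x)\propto\Bigl|\sum_{s=1}^{M_b-1}\sin(\pi s/M_b)\,\omega^{sx}\Bigr|^2.$$
Its transform $\hat\phi_b(l)=\sum_x\phi_b(x)\omega^{lx}$ is the normalized autocorrelation of the sine sequence. Therefore
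$$\hat\phi_b(l)=0\ \ (M_b\le|l|\le n/2),\qquad\hat\phi_b(1)=\cos\frac\pi{M_b},\qquad|\hat\phi_b(l+1)-\hat\phi_b(l)|\le\frac\pi{M_b}.\tag{8}$$
The last bound follows from $\sum_x\phi_b(x)|\omega^x-1|\le(2-2\hat\phi_b(1))^{1/2}$.

**The unperturbed graph.** Build a tree $\mathcal T$, starting from a root of type $-1$. For $b=0,\dots,\nu-1$ in turn, attach to every vertex already present a new path of $k$ vertices of type $b$. The tree has $(k+1)^\nu$ vertices and height $k\nu$.

The node set is $\mathbb Z_n\times\mathcal T$, so $N=n(k+1)^\nu$. For $y$ of type $c$, row $(x,y)$ of the weight matrix is the sum of:

- weight $1$ on $(x+1,y)$;
- weight $\delta_b\phi_b(x')$ on $(x+x',y)$, for every $x'$ and every $0\le b<\nu$ with $b\ne c$;
- weight $\delta_c$ on $(x,\operatorname{parent}(y))$, if $c\ge0$;
- weight $\gamma/N$ on every node.

Let $L_0$ be the Laplacian. For $-n/2<l\le n/2$, it acts on signals of the form $\omega^{lx}f[y]$ through a matrix $X(l)$ indexed by $\mathcal T$.

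For $l\ne0$, the matrix $X(l)$ is triangular. In a row $y$ of type $c$, its only possible off-diagonal entry is $-\delta_c$ at the parent of $y$. The diagonal entry is
$$\alpha_c(l)=1-\omega^l+\gamma+\sum_b\delta_b-\sum_{b\ne c}\delta_b\hat\phi_b(l).$$
For $l=0$, the same description defines a triangular matrix $X'$, and $X(0)=X'-\gamma\mathbf 1\mathbf 1^T/|\mathcal T|$.

**Rounding the high frequencies.** Let $\sqrt n\le l<n/2$, and choose $b$ with $M_b\le l<2M_b$. By (8), $\alpha_c(l)=\alpha_b(l)$ for all $c\le b$.

Partition $\mathcal T$ into parts of two kinds: each path of type $c>b$, and each path of type $b$ together with the vertex to which it is attached. This is a partition because every vertex of type less than $b$ carries exactly one path of type $b$. Contracting the parts gives a tree of height at most $k\nu$, with respect to which $X(l)$ is block triangular. Every diagonal block has the form
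$$\alpha_c(l)I-\delta_cS,\qquad c\ge b,$$
with $S$ a nilpotent shift of size $k$ or $k+1$. In each case $l<2M_c$.

By (8), $|\alpha_c(l+1)-\alpha_c(l)|\le3\pi/n$. The values $\alpha_c(l)$ with $0\le l\le2M_c$ therefore lie on a curve of length at most $6\pi M_c/n$. Choose a set $\mathcal N_c$ of at most $1+6\pi n/(\rho M_c)$ points such that each of these values is within $\rho\delta_c$ of a point of $\mathcal N_c$.

After translating by that point and rescaling by $\delta_c$, Lemma 4 applies to each diagonal block. We obtain a block-diagonal matrix $E(l)$ with entries $O(2^{-J})$ such that
$$\sigma\bigl(X(l)+E(l)\bigr)\subset\bigcup_{c=0}^{\nu-1}(\mathcal N_c+\delta_c\Lambda).\tag{9}$$
The right side is independent of $l$ and has $O(\sqrt n\,|\Lambda|/\rho)=O(\sqrt nJ^7)$ points.

Set $E(-l)=\overline{E(l)}$. Set $E(l)=0$ for $|l|<\sqrt n$ and for $l=n/2$. Define
$$L[(x,y),(x',y')]=L_0[(x,y),(x',y')]+\frac1n\sum_lE(l)[y,y']\,\omega^{l(x-x')}.$$
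Then $L$ acts at frequency $l$ through $X(l)+E(l)$.

The perturbation is real, and it has zero row sums because $E(0)=0$. Its entries are $O(2^{-\nu^2})$. Every off-diagonal entry of $L_0$ is at most $-\gamma/N$, and $\gamma/N=2^{-O(\nu\log\nu)}$. For large $\nu$, the matrix $L$ is therefore the Laplacian of a complete directed graph with positive weights.

**The value of $R$.** Frequency $l=1$ is unperturbed, so $\alpha_{-1}(1)$ is an eigenvalue of $L$. Its imaginary part is $-\sin(2\pi/n)$. By (8), its real part is at most $(2\pi^2+1+\nu\pi^2/2)/n^2$. Hence $R=\Omega(n/\nu)$.

**The minimal polynomial.** Let $\Psi$ be the monic polynomial whose simple roots are the points on the right of (9), their conjugates, and the values $\alpha_c(l)$ at the unperturbed frequencies. Then $\deg\Psi=O(\sqrt nJ^7)$.

For $l\ne0$, the polynomial $\Psi^{k+1}$ annihilates each diagonal block of $X(l)+E(l)$, where at unperturbed frequencies we use blocks of size one. The matrix $\Psi^{k+1}(X(l)+E(l))$ can thus be nonzero only in blocks joining a part to a strict ancestor. Its $(k\nu+1)$-th power vanishes.

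The same argument applies to $X'$. The matrices $X(0)$ and $X'$ induce the same map modulo constant vectors, and $X(0)\mathbf 1=0$. It follows that $z\,\Psi(z)^{(k+1)(k\nu+1)}$ annihilates $L$. Thus
$$m=O(\sqrt n\,J^{13}\nu)=O(\sqrt n\,\nu^{27})=O(\sqrt R\log^{28}R).$$

Every filter $h(L)$ is a polynomial of degree less than $m$, so the power of $R$ in (4) is optimal. Finally, take $h=p=p_0$, with $p_0$ as in Section A.2. A version of (5) with $K^\alpha$ in place of $K^2$ would give $R=O(m^\alpha)$, which fails on these graphs for every $\alpha<2$. ∎

### A.4 Proof of Theorem 2 (Reach beyond the cycle)

**(i) Vertex-transitive graphs.** We use the standard embedding of a graph through an eigenspace. The orthogonal projector onto $\ker(L-\lambda_\star I)$ commutes with all automorphisms, so its diagonal is constant. Dividing by this constant gives the Gram matrix $\Gamma$ of unit vectors $\xi_v$, and $L\Gamma=\lambda_\star\Gamma$. Taking real parts on the diagonal and using (1), we get
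$$\sum_{v'}W[v,v']\,\|\xi_v-\xi_{v'}\|_2^2=2\Re\lambda_\star\le4\Delta/R^2.$$
The endpoints of any edge are therefore mapped to vectors at distance at most $\tau=2\sqrt{\Delta/w_{\min}}/R$.

The column $f=\Gamma[\cdot,u]$ satisfies $f[u]=1$ and $|\Im f[v]|\le\min\{1,\tau d(u,v)\}$. Since $Z$ is real and $Zf=\pm jf$,
$$1=\Bigl|\sum_vZ[u,v]\,\Im f[v]\Bigr|\le\tau K\|Z\|_\infty+\sum_{v:\,d(u,v)>K}|Z[u,v]|.$$
By transitivity, the last sum and the sum in (6) are both independent of $u$. They have the same total over $u$, so they are equal. This proves (6).

**(ii) Periodic rings.** Let $Q(\theta)$ be the quotient operator of $L(\theta)$. The spectral conjugate respects similarities and direct sums, so
$$Q^k[(d,a),(0,b)]=\frac1n\sum_{-n/2<l\le n/2}Q(2\pi l/n)^k[a,b]\;e^{2\pi jld/n}.\tag{10}$$

*The eigenvalue near zero.* By (a), zero is a simple eigenvalue of $L(0)$. It continues analytically to an eigenvalue $\lambda_0(\theta)$ with spectral projector $\mathbf 1\boldsymbol\pi^T+O(\theta)$. We have $\lambda_0'(0)=j\upsilon$ and $\lambda_0(-\theta)=\overline{\lambda_0(\theta)}$, so $\varsigma$ is real. Inequality (1) also holds for $L(\theta)$, and gives $\varsigma\ge\upsilon^2/(2\Delta)>0$. Hence $\mu(\lambda_0(\theta))=2j\beta/\theta+O(1)$.

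*The other eigenvalues.* Fix $\theta_0$ and a nonzero eigenvalue of $L(\theta_0)$. By (1), $\mu$ is smooth near this eigenvalue. By (c), its Riesz projector has rank at most two and continues boundedly to nearby $\theta$. If $\lambda_1,\lambda_2$ are the eigenvalues of $L(\theta)$ on the range of this projector, then $Q(\theta)$ acts there as
$$\mu(\lambda_1)I+\frac{\mu(\lambda_2)-\mu(\lambda_1)}{\lambda_2-\lambda_1}\bigl(L(\theta)-\lambda_1I\bigr).$$
When the eigenvalues coincide or the rank is one, the fraction is replaced by the Wirtinger derivative $\partial\mu(\lambda_1)$. The expression is locally bounded because $\mu$ is locally Lipschitz. By compactness and (a),
$$Q(\theta)=j\beta\cot(\theta/2)\,\mathbf 1\boldsymbol\pi^T+V(\theta),\tag{11}$$
with $V$ bounded on $0<|\theta|\le\pi$.

*The case $k\ge2$.* Since $\mathbf 1\boldsymbol\pi^T$ is idempotent, (11) gives
$$Q(\theta)^k=(2j\beta/\theta)^k\,\mathbf 1\boldsymbol\pi^T+O(|\theta|^{1-k}).$$
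The error terms and the term $l=0$ contribute $O(n^{k-2}\log n)$ to (10). For the main term, use the Fourier series
$$B_k(s)=-k!\sum_{l\ne0}\frac{e^{2\pi jls}}{(2\pi jl)^k},\qquad0\le s\le1,$$
whose tail over $|l|\ge n/2$ is $O(n^{1-k})$. This proves (7).

*The case $k=1$.* For $0<d<n$, the classical identity
$$\frac1n\sum_{l=1}^{n-1}j\cot(\pi l/n)\,e^{2\pi jld/n}=\frac{2d}n-1=2B_1(d/n)$$
gives the main term.

The map $A\mapsto A^\sharp$ is semialgebraic by the Tarski–Seidenberg theorem, since its graph is described by the existence of a Jordan decomposition. The real and imaginary parts of the entries of $V$ are therefore bounded semialgebraic functions of $\cot(\theta/2)$. Such functions have finitely many intervals of monotonicity, so $V$ has bounded variation.

Partial sums of $e^{2\pi jld/n}$ over $l$ have modulus at most $n/(2\min\{d,n-d\})$. Summation by parts thus bounds the contribution of $V$ and of $l=0$ to (10) by $O(1/\min\{d,n-d\})$. For $d=0$, the cotangent terms cancel and the remainder is $O(1)$. This proves (7) for $k=1$.

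*The reach.* For a fixed ratio filter of degree $K\ge2$, the terms of degree less than $K$ contribute $O(n^{K-2})$ to each entry. The impulse response is therefore a nonzero constant times $n^{K-1}\bigl(B_K(d/n)+O(n^{-1}\log n)\bigr)$. Dividing by its maximum modulus gives the formula for $S_h$. ∎
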